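# Deterministic Disjoint-Access-Parallel k-CAS in Polylogarithmic Steps, for Fixed k and Value-Changing Calls

Claude

*Autonomous unpublished manuscript*

**Abstract.** A k-word compare-and-swap (k-CAS, or MCAS) can be built from k+1 single-word CAS instructions when it runs alone. Under contention, the same construction takes Ω(n) amortized steps for n processes. To our knowledge, the only published sublinear bounds on ordinary words are randomized, assume an oblivious scheduler, and are limited to k = 2.

We give a deterministic lock-free MCAS whose amortized step complexity is polylogarithmic in n for every fixed k. Each call is assumed to change all the words it targets. The algorithm is disjoint-access-parallel: two calls contend on a memory word only if they are at distance O(log log n) in the conflict graph. For executions with at most N calls, where N is known in advance, we also give a wait-free disjoint-access-parallel version whose worst-case step complexity is polylogarithmic in nN. For k = 2 the bounds are O(log⁵ n) and O(log⁶(nN)). Neither version reclaims memory.

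## 1 Introduction

Hardware offers compare-and-swap (CAS) on one word, while many concurrent algorithms need it on several. A software MCAS should be cheap, and it should be *disjoint-access-parallel* (DAP) [14], so that unrelated calls do not interfere. Guerraoui, Kogan, Marathe and Zablotchi [13] brought the uncontended cost down to k+1 CASes. They attribute part of their measured speedup to a lower rate of *helping*, in which a blocked call executes the call that blocks it.

Helping can still be very expensive. Run their algorithm with n−1 calls on the pairs (a, b₁), …, (a, bₙ₋₁), where a is the lowest address. The first call acquires a, and the others start to help it. The remaining process then changes b₁, so the first call fails and all the help is wasted. The second call acquires a, and the pattern repeats. In total, O(n) calls take Ω(n²) steps.

Giakkoupis, Jafari Giv and Woelfel [12] avoid this for k = 2 by choosing at random which call to help. They obtain O(log n) expected amortized steps, later improved to O(log log n) [6]. Both results assume that the scheduler cannot see the random choices.

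We show that randomness is unnecessary, for any fixed k, and that removing it is compatible with DAP. Throughout, each new value of an MCAS call differs from the corresponding expected value. Logarithms are binary, and locality, a quantitative form of DAP, is defined in Section 2.

**Theorem 1.** *For all n, k ≥ 2 there is a deterministic, linearizable, lock-free implementation of read and value-changing k-CAS from reads, writes and CAS, with amortized step complexity*

$$k^{O(\log k)}\,(\log n)^{3+2\log k}.$$

*It is O(log log n + log k)-local. A read takes O(k) steps and does not write.*

**Theorem 2.** *For all n, k, N ≥ 2 there is a deterministic linearizable implementation of the same operations such that, in every execution with at most N MCAS calls, each call returns within*

$$k^{O(\log k)}\,(\log nN)^{4+2\log k}$$

*of its own steps. It is O(log log nN + log k)-local. A read takes O(k) steps and does not write.*

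The construction rests on two observations. First, arbitration among B² competitors per location reduces to two arbitrations among about B competitors per location. One selects a representative for each group of competitors, and the other decides among the representatives. The recursion has depth O(log log n).

Second, suppose that groups are filled in order of arrival. A representative can then be defeated only at a location that has another group. Such a location has enough competitors to pay for the wasted help, and all of them finish when it changes. As a result, each level of the recursion costs only a factor O(k²). The same accounting works for weighted calls, and Theorem 2 follows by letting a delayed call double its weight.

These guarantees involve trade-offs. The bounds are not polynomial in k, and they do not cover targets that are only compared. An uncontended call takes polylogarithmically many steps, far more than in [13]. The worst-case bound depends on N as well as n.

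Section 2 gives the model and Section 3 the algorithm. Section 4 bounds its step complexity, and Section 5 makes it wait-free. Section 6 discusses related work and Section 7 concludes. The appendix proves the basic invariants, linearizability and locality.

## 2 System Model

There are n asynchronous processes that read, write and CAS shared words. Each such access is a *step*, and the schedule is arbitrary. A word holds a value or an address. Unused memory contains zero, also written ⊥. A process may reserve a fresh block from a region of its own, and blocks are never reused. For fixed k and executions with N calls, our addresses need O(log nN) bits.

The implemented object is an array of *locations*. A call read(a) returns the value of its *target* a. An MCAS call specifies at most k distinct targets, with an expected value and a different new value for each. If every target holds its expected value, the call installs the new values and returns true. Otherwise it changes nothing and returns false. The correctness condition is linearizability.

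The *amortized step complexity* is at most T if every execution in which m calls are invoked has at most mT steps. A finite bound implies lock-freedom.

The *conflict graph* has a node for each call and an edge between calls that share a target. Two calls *contend* if they access a common word and at least one of them applies a write or CAS to it. An implementation is *r-local* if any two contending calls are joined by a path of at most r edges, on which every call overlaps one of the two in time. This is a form of the local contention of [2]. DAP asks only for some connecting path.

## 3 Lock-free MCAS with Polylogarithmic Amortized Cost

### 3.1 High-level Description

Each location passes through a sequence of *versions*. An MCAS call reads the versions of its targets and competes to win all of them at once. A version can be won only once, and winning it changes the location's value. A call may therefore return as soon as anyone wins one of its versions.

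The competition takes place in an *arena*. The competitors for a version are numbered consecutively and divided into groups of B. Each group has one *seat*. A competitor first tries to win its group's seat at all of its versions. This is a smaller competition of the same kind, held in an arena called the *gate*. Competitors that hold seats then compete for the versions in a second smaller arena, the *hall*.

A competitor whose seat is occupied helps the occupant in the hall. If the occupant wins, both are finished. If the occupant loses at another version, the helper installs a fresh seat and tries again.

When only a constant number of competitors per version remain, we color them and reduce to two colors. We then use ordinary descriptor locking, with priority to color 0.

### 3.2 Technical Details

**Structures and Terminology.** An *attempt* is a descriptor with a `status` word. The status starts as `ACTIVE` and changes at most once, either to `WON` or to a pointer to the request that *aborted* it.

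Versions and seats are both *vertices*. A vertex has a `lock` word, which holds ⊥ or an attempt. A seat also has a fixed *parent* vertex, while a version has none. A vertex is *won* if its lock holds an attempt with status `WON`. It is *closed* if it or one of its ancestors is won, and *open* otherwise.

A *request* e has at most k vertices, an integer *name* at each, and a *weight* w(e) that is a power of two. It is *dead* once one of its vertices is closed. It is *live* from its birth, specified below, until it is dead. It may be dead at birth.

An MCAS call creates a *root* request, which is born on creation and has an identifier and two words, `last` and `over`. Every other request is the *child* of the request that creates it. Weights other than 1 arise only in Section 5.

**Running a request.** Each request has a sequential program that any process can advance, in the style of Barnes [5]. The instructions are read, CAS with its result discarded, and `Follow(y)`, which waits until request y is dead. The request's `state` word points to an immutable record containing its program counter and O(k) local variables.

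```
Listing 1: advancing requests.

Dead(y):
  if y.root.over: return true
  return whether some vertex of y, or an ancestor of one, is won

Pass(o):
  y := o
  loop
    s := y.state
    if Dead(y): return
    if s is at Follow(z) and not Dead(z): y := z
    else
      perform the instruction of s        // nothing, for Follow
      CAS(y.state, s, fresh record for the next state)
      return
```

A process performs a CAS instruction by reading the word and issuing the CAS only if it finds the expected value. A change of the state of a live request is a *move*.

**Arenas.** Arenas form a fixed tree whose top has type R_D. Each arena uses separate fields in the vertices it handles. Put Q_d = 2^(2^d+2), so that Q₀ = 8 and Q_d = (Q_{d−1}/2)². The parameter h = O(log k) is fixed below.

| Type | Capacity Q | Program | Child arenas |
|---|---|---|---|
| R_d, d ≥ 1 | Q_d | Split, B = Q_{d−1}/2 | gate R_{d−1}, hall R_{d−1} |
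| R₀ | 8 | Color | C_h |
| C_j, j ≥ 2 | 2^j | Split, B = 2 | gate C₁, hall C_{j−1} |
| C₁ | 2 | Lock | none |

In every arena, two rules hold at each vertex.

- **(N1)** Names lie in [0, Q). Requests with the same name have the same weight, and the weights of the distinct names sum to at most Q.
- **(N2)** Two requests with the same name are never live together.

In a C arena all weights are 1, and a request has the same name at all its vertices, called its *color*.

**Splitting.** A request is *heavy* if w(e) ≥ B, and *light* otherwise. In a C arena, `Position(v,e)` is the color of e. In an R arena it is given by the following lemma, applied separately to the light and the heavy names at v. The proof is in Appendix A.1.

**Lemma 3.** *Under (N1), there is a procedure of O(log² Q) instructions that gives each name a fixed position p. The intervals [p, p+w) of distinct names are disjoint. They lie in [0, U), where U is the total weight of the names submitted.*

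```
Listing 2: the program Split of request e, with weight w.

for each v in e: p[v] := Position(v, e)
if w ≥ B:
  Follow(new hall request on e's vertices,
         names B + ⌊p[v]/B⌋, weight w/B)
else
  e.hall := new hall request on e's vertices,
            names ⌊p[v]/B⌋, weight 1
  loop
    for each v in e: σ[v] := the seat in v.slot[⌊p[v]/B⌋]
    Follow(new gate request on the seats σ[v],
           names p[v] mod B, weight w)
    choose v such that σ[v] is won; let x be its occupant
    Follow(x.hall)
    CAS(v.slot[⌊p[v]/B⌋], σ[v], new seat with parent v)
```

An empty slot is first given a seat by a CAS. The gate requests of e are its *rounds*.

A request *wins* when an attempt made by it, or by a descendant with the same vertices, becomes `WON`. When a round of x wins, x is *admitted* and is the *occupant* of that round's seats. Attempts carry an immutable pointer that identifies this occupant. The request `x.hall` is born when x is admitted. Every other child is born at the move that starts following it.

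**Coloring.** We use the following fact [15]: for M > δ ≥ 2 there are M subsets of a set of size O(δ² log M), none contained in the union of δ others. Take δ = 7k.

A request e in R₀ first posts itself at each of its vertices v. It does so by reading and CASing `v.board[name]` until that word holds e. Its color in phase 0 is the identifier of its root, a number below Q_D.

In each phase, e stores its color in a write-once word for that phase. It then reads the boards of the other names at its vertices, and the colors stored for this phase by the requests it finds. View each color as a set in the family above. The next color of e is an element of its own set that lies in none of the different sets it saw.

After O(log* Q_D) phases there are O(k² log k) possible colors. Fix h = O(log k) so that 2^h bounds this number. Finally, e follows a child in C_h that has the same vertices, weight 1, and the final color of e.

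**Locking.** As in [13], descriptors are installed one at a time, decided by one status CAS, and left in place. In Listing 3, `Abort(α′)` stands for `CAS(α′.status, ACTIVE, e)` and does nothing if α′ = ⊥. The word `last` lets a call retire its attempts before returning, which is needed for locality.

```
Listing 3: the program Lock of request e, with root o.

loop
  α := new attempt of e
  while (α′ := o.last) ≠ α:
    Abort(α′); CAS(o.last, α′, α)
  for each v in e:
    while (α′ := v.lock) ≠ α and α.status = ACTIVE:      // a "try"
      if α′ ≠ ⊥ and α′.status = ACTIVE:
        if color(e) = 1: Follow(the request of α′)
        Abort(α′)
      if α′ = ⊥ or α′.status ≠ WON: CAS(v.lock, α′, α)
  CAS(α.status, ACTIVE, WON)
  Follow(the request that aborted α)     // if α won, e is dead
```

**Algorithm.** Each location a has a word `head[a]` that points to a version, and each version stores a value. For Theorem 1, let D be the least integer with Q_D ≥ n. A root uses the identifier of its process both as its own identifier and as its name at every vertex.

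```
Listing 4: the operations.

Current(a, advance):
  v := head[a]
  if v is not won: return v
  u := the version prepared for a by the call that won v
  if advance: CAS(head[a], v, u)
  return u

read(a): return Current(a, false).value

MCAS((a_1, old_1, new_1), ...):
  for each i:
    v_i := Current(a_i, true)
    if v_i.value ≠ old_i: return false
  prepare for each a_i a fresh version with value new_i
  o := new root request on the v_i, with weight 1
  while not Dead(o): Pass(o)
  Abort(o.last), with o as the aborter; o.over := true
  return whether v_1 was won by an attempt of this call
```

Appendix A.2 proves the following invariants.

**Lemma 4.** *Suppose that the roots satisfy (N1) and (N2), and that roots that are live together have distinct identifiers. Then:*

- **(a)** *The instructions of a live request take effect once each, in order. After its death, only the instruction then pending can still take effect.*
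- **(b)** *An attempt that becomes `WON` holds the locks of all its vertices from then on. Thus each vertex is won at most once, and closure is permanent.*
- **(c)** *A live request has at most one live child, and a dead one has none. A request is admitted at most once.*
- **(d)** *A seat is replaced only if, at some moment when its parent is open, the seat is won and its occupant is dead.*
- **(e)** *Every arena satisfies (N1) and (N2). The loops on `board` and `last` take at most two iterations.*
- **(f)** *If an attempt of a live request e is aborted, then e has color 1. The aborter has color 0, shares a vertex with e, and was live at some moment after the attempt was created.*

## 4 Step Complexity

The *chain* of a live request e starts at e. It continues from y to z whenever y is at `Follow(z)` and z is live. Each link enters a child arena, except for a possible final link from color 1 to color 0 within C₁. A chain therefore has at most H = D+h+2 requests, and a pass takes O(kH²) steps.

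Request e *sees* the moves made by requests on its chain. Let c(e) be the number of moves it sees.

**Lemma 5.** *A process completes at most (H+1)c(o)+H passes on a root o while o is live.*

*Proof.* During each such pass, some request on the chain moves or dies. Otherwise the pass would reach the end of the unchanged chain and make a move there. Between consecutive moves seen by o the chain only shrinks, so at most H of its requests die. The same holds before the first move and after the last. ∎

A request is a *winner* if it wins and is live just before it does. By Lemma 4(a), a dead round may also win through a delayed CAS, but it does not count as a winner. A closed vertex is *taken* if it became closed by being won by a winner. Every other closed vertex is an *orphan*.

For an arena of capacity Q, define

$$L=\sum_e w(e)-\#\text{winners},\qquad Z=\#\text{orphans},\qquad \Lambda=L+QZ .$$

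With unit weights, L counts the requests that are not winners.

Each arena type will be given an allowance S. The moves that a request sees after its first S are its *excess* moves. The *excess* of the arena is

$$E=\sum_e w(e)\max(0,\;c(e)-S).$$

We prove bounds of the form E ≤ FΛ. The allowance is essential. A hall request may have about kB helpers, so we cannot charge for all of them when the request meets no competition.

**Lemma 6.** *In C₁, an allowance S = O(k) gives E = O(k³L).*

*Proof.* Let deg(v) be the number of requests containing v, and let X = Σ(deg(v)−1), summed over the vertices used. Each vertex lies in at most one winner, so X ≤ kL.

Call two requests *rivals* if they share a vertex and are live together at some moment. By (N2), a request that is born live finds at most one other live request at each of its vertices. It finds none where it is the first. Hence there are at most X pairs of rivals.

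By Lemma 4(f), a request restarts its outer loop only after a rival has aborted it and it has followed that rival to its death. The same rival cannot abort a later attempt. So there are at most X restarts, all by requests of color 1.

Call a try at v *spoiled* if another request's attempt is installed in v during it. An unspoiled try is the last one for its attempt and vertex. Only vertices of degree at least 2 have spoiled tries. These vertices receive at most 2X installations from first attempts and kX from later attempts. Each installation spoils at most two tries, so there are O(kX) spoiled tries.

A request makes O(k) moves of its own, plus O(k) per restart and O(1) per spoiled try. Let S cover the first term. The only other moves it sees belong to rivals of color 0, which never follow or restart. Charge the first S moves of such a rival to the pair. Each later move of the rival is accounted for by a spoiled try and is seen by at most k followers. Thus E = O(k²X) = O(k³L). ∎

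Now consider an arena that runs Split. An iteration of the loop in Listing 2 is *complete* if the request moves past the final CAS while live. An iteration has the weight of its request.

**Lemma 7.** *Let x be an admitted request.*

1. *At any moment, the live requests at `Follow(x.hall)` in this arena have total weight at most 2kB.*
2. *The complete iterations that follow `x.hall` have total weight at most 2kB. There are none if x is a winner.*

*Proof.* The light names of one slot have disjoint intervals, each shorter than B, that start in a window of length B. Their total weight is therefore below 2B. Every follower shares one of the at most k slots of x, so (N2) gives part 1.

Once an iteration that chose seat σ is complete, σ has left its slot. No later iteration with the same name at that vertex can read σ. This gives the bound in part 2. If x is a winner, its death closes all its vertices and kills its followers, so none completes the iteration. ∎

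Each request is admitted at most once. By Lemmas 6 and 7, finitely many roots therefore produce finitely many requests and moves in every arena. Given a finite execution, we can thus run extra passes, without creating roots, until every request is dead. This only increases each c(e). For the rest of the section, all quantities refer to such an extended execution.

Call a slot *bad* if it belongs to a closed vertex, has received a seat, and its last seat is not occupied by a winner. Let b be the number of bad slots.

**Lemma 8.** *At most b admitted requests are not winners, and the gate has at most kb orphans. Moreover, b ≤ (kL+QZ)/B in an R arena, and b ≤ kL+QZ in a C arena.*

*Proof.* Let x be admitted but not a winner, and let v be a vertex of x that closes first. Then x is never dead while v is open. By Lemma 4(d), its seat at v is the last in its slot, so that slot is bad. Different requests occupy different seats, which proves the first claim.

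An orphan seat is of one of two kinds. A seat of the first kind closes through its parent before being won. It is then never replaced, by Lemma 4(d). It is not occupied by a winner, because a winner is admitted while live. Its slot is thus bad, and there are at most b such seats.

A seat of the second kind is closed by the win of a dead round. That round died when one of its seats closed. Since the round later wins that seat, the seat is of the first kind. Each seat is won at most once, so there are at most (k−1)b seats of the second kind.

It remains to bound b. Let load(v) be the total weight of the requests containing v. A taken vertex lies in exactly one winner, so

$$\sum_{v\text{ taken}}(\mathrm{load}(v)-1)\le kL. \tag{1}$$

Consider a taken vertex v in an R arena, and let U be the total weight of its light requests. By Lemma 3, at most (U−1)/B+1 of its slots are used.

- If its winner is light, the winner's seat is never replaced, so one used slot is not bad.
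- If its winner is heavy, then load(v) ≥ U+B.

In both cases v has at most (load(v)−1)/B bad slots. An orphan has at most Q/B slots, and (1) gives the bound.

In a C arena, a taken vertex uses at most load(v) slots, one of which is not bad. An orphan has at most Q slots. Again (1) applies. ∎

**Lemma 9.** *Let ρ = 6k²+2k+1. There are S_d and F_d, both at most k^{O(log k)} ρ^d log\* Q_D, such that every R_d arena satisfies E ≤ F_d Λ with allowance S_d.*

*Proof.* For a Split arena, let S be the sum of the two child allowances and a bound on a request's own moves in the setup and one iteration.

A request has at most one incomplete iteration. Apart from excess moves of the requests it follows, it therefore sees at most S moves, plus S per complete iteration. By Lemmas 7 and 8, the complete iterations have total weight at most 2kBb.

In this arena, a round is followed only by its creator, which has the same weight. A hall request y is followed at any moment by weight at most 2kB·w(y). For the child of a light request this is Lemma 7. The child of a heavy request is followed only by its creator, of weight B·w(y). Hence

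$$E\le 2kBb\,S+E_{\rm gate}+2kB\,E_{\rm hall}. \tag{2}$$

Each light request has at most one round beyond its complete iterations. Each light winner has a round that is a winner of the gate. Together with Lemma 8, this gives

$$L_{\rm gate}\le L+2kBb,\qquad Z_{\rm gate}\le kb. \tag{3}$$

A hall request is a winner exactly when its creator is. Children of light requests thus contribute at most b to L_hall, and children of heavy requests at most L/B. Every orphan of the hall is an orphan of this arena. So

$$L_{\rm hall}\le b+L/B,\qquad Z_{\rm hall}\le Z. \tag{4}$$

*Type C_j.* Here B = 2 and b ≤ kΛ. By (3) and (4), both child arenas have Λ-value O(k²Λ). By (2), each level multiplies the bound by k^{O(1)}, and the allowance of C_j is O(kj). Starting from Lemma 6, we obtain E ≤ k^{O(log k)}Λ in C_h.

*Type R₀.* A request makes O(k log* Q_D) moves and then follows one child. Add this number to the allowance of C_h. Weights are at most 8, and the child arena has Λ-value at most 2^h Λ. Hence F₀ = k^{O(log k)} suffices.

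*Type R_d, d ≥ 1.* Here Q = B², both children have capacity 2B, and Bb ≤ kL+QZ ≤ kΛ. Using k ≥ 2, inequalities (3) and (4) give

$$\Lambda_{\rm gate}\le L+4kBb\le(4k^2+1)\Lambda,$$

$$B\,\Lambda_{\rm hall}\le (k+1)L+3QZ\le(k+1)\Lambda .$$

By (2) we may take F_d = ρF_{d−1} + 2k²S_d. Lemma 3 gives S_d = 2S_{d−1} + O(k4^d), so S_d = O(4^d(S₀+k)). Since ρ ≥ 29, the recurrence for F_d yields the claim. ∎

*Proof of Theorem 1.* A process has at most one live root, so Lemma 4 applies. The top arena has no orphans: versions have no parents, and a dead root cannot win, by Lemma 4(b). With m calls we therefore have Λ ≤ m, and the roots see at most (S_D+F_D)m moves in total.

By Lemma 5, the amortized cost is O(kH³(S_D+F_D)). We have ρ ≤ (29/32)·8k², and the factor (29/32)^D absorbs any fixed polynomial in D. Since log* Q_D = O(D+1),

$$kH^3(S_D+F_D)\le k^{O(\log k)}(8k^2)^D=k^{O(\log k)}\,(2^D)^{3+2\log k}. \tag{5}$$

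Finally, 2^D = O(log n). Linearizability and locality are Lemmas 11 and 12, and the claim about reads is immediate from Listing 4. ∎

## 5 Wait-free MCAS with Polylogarithmic Worst-Case Cost

Let D be the least integer with Q_D ≥ nN(⌈log N⌉+2), and let

T = (H+1)(S_D+4F_D+1).

An MCAS call starts as before, with a root of weight 1. If the root is still live after T passes, it *times out*. The call then creates another root on the same versions, with twice the weight, and performs passes on that one. Earlier roots stay in place, and other processes may still advance them.

All roots of a call die together. At that point the call performs `Abort(o.last)` and sets `o.over` for each of its roots o, and returns as before.

The identifier and name of a root encode its process, the call's sequence number at that process, and the logarithm of its weight. Names are therefore never reused, and (N2) holds. The next lemma shows that these encodings fit below Q_D and that (N1) holds.

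**Lemma 10.** *In an execution with at most N MCAS calls, the roots have total weight at most 2N.*

*Proof.* We use induction on the creation of roots. Consider the prefix just before a root is created. It satisfies the hypotheses of Lemma 4. Extend it as in Section 4. The top arena then has Λ ≤ 2N, so E ≤ 2NF_D.

By Lemma 5, a root that has timed out has seen at least 4F_D excess moves. The timed-out roots thus have total weight at most N/2.

Every root of weight above 1, including the new root if applicable, succeeds a distinct timed-out root of half its weight. These roots weigh at most N in total. There are at most N roots of weight 1. ∎

*Proof of Theorem 2.* By Lemma 10, a call creates at most log N + 2 roots. It spends at most T passes of O(kH²) steps on each. The bound follows from (5), with 2^D = O(log nN). Lemmas 11 and 12 cover this version as well. ∎

## 6 Related Work

**Step complexity of MCAS.** Table 1 lists the closest bounds. The randomized algorithms for k = 2 have smaller bounds than ours when the scheduler is oblivious. Unno, Sugiura and Ishikawa [17] limit the number of helpers by backoff and evaluate this experimentally.

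| Algorithm | Width | Setting | Steps per call |
|---|---|---|---|
| Guerraoui et al. [13] | any | deterministic | Ω(n) amortized |
| Giakkoupis et al. [12] | 2 | randomized, oblivious | O(log n) expected amortized |
| Bencivenga et al. [6] | 2 | randomized, oblivious | O(log log n) expected amortized |
| Ben-David and Blelloch [7] (locks) | any | randomized, oblivious | expected polynomial in k and contention |
| Theorem 1 | fixed | deterministic | polylog(n) amortized |
| Theorem 2 | fixed | deterministic | polylog(nN) worst case |

*Table 1: Cost under contention. The last two rows assume value-changing calls.*

**Locality.** Israeli and Rappoport [14] introduced DAP. Attiya and Dagan [3] and Afek et al. [2] use deterministic coloring to shorten helping chains. They achieve radius O(log* n) for fixed k, which is smaller than ours. They do not give sublinear step bounds when many calls share a location. Ellen et al. [8] combine DAP with wait-freedom for operations on boundedly many locations, also without a sublinear bound.

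**General techniques.** The square-root recursion, with its loss of k^{O(1)} per level, is modeled on the rounding of Fischer, Ghaffari and Kuhn [10] for hypergraph matching in synchronous networks. What we add is a version for asynchronous arrivals and stalled processes, based on renewable seats and the excess accounting of Section 4.

The coloring is Linial's [15], and wait-free color reduction appears in [11] and [4]. Lemma 3 adapts the combining trees of Afek, Dauber and Touitou [1] and of Ellen, Ramachandran and Woelfel [9]. Related trees give the polylogarithmic queue of Naderibeni and Ruppert [16]. They also give universal constructions with O(log n) steps, but those need words of at least n bits and are not DAP.

## 7 Conclusion

For fixed k, value-changing k-CAS can be implemented deterministically with polylogarithmic amortized cost and without interference between distant calls. In executions of polynomial length, the cost can be made polylogarithmic for every call. It remains open whether a DAP implementation can remove N from the worst-case bound, achieve poly(k, log n) steps, or support compare-only targets at the same cost.

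## A Appendix

### A.1 Positions

*Proof of Lemma 3.* Use a binary tree with one leaf per name. A leaf holds 0 or the weight of its name, and this is its *total*. An inner node has write-once cells 1, …, Q. They are filled in order with pointers to pairs (lᵢ, rᵢ), and (l₀, r₀) = (0, 0). The node's total is the sum of its last pair. Binary search finds an index that was the last at some moment of the search.

To *refresh* a node, find its last index i and then obtain the totals (l, r) of its children. If (l, r) ≠ (lᵢ, rᵢ), try to install this pair in cell i+1 by CAS. The children are read after cell i is seen, so the pairs are nondecreasing. By induction on height, the successive totals of a node are the weights of strictly increasing sets of names. Hence Q cells suffice.

The procedure sets its leaf and refreshes each ancestor twice, from the bottom up. After two refreshes, a node covers every name that its children covered beforehand. This is clear if either refresh succeeds or finds nothing new. Otherwise, the first fails on a cell i+1 that was empty at some moment of that refresh, and the second fails on a later cell. Whoever filled the later cell read the children after cell i+1 was filled, and so covered those names.

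The position is then computed from the bottom up, starting with p = 0.

- Coming from a left child, find the first i with lᵢ > p and add rᵢ₋₁ to p.
- Coming from a right child, find the first i with rᵢ > p and add lᵢ to p.

This lays out the names cell by cell. Within a cell, the new names of the left child precede those of the right child, and each child's order is preserved. The intervals are thus disjoint and lie below the root's total. They depend only on write-once cells, so every execution for the same name returns the same position. There are O(log Q) binary searches. ∎

### A.2 Invariants

*Proof of Lemma 4.* We prove all parts together by induction on the execution. We include the claim that no word CASed by a program returns to an earlier value. This claim is immediate for write-once words, statuses and slots. Locks are treated in (b), and `board` and `last` in (e).

**(a)** Closure is permanent, so a negative `Dead` test shows that the request was not dead when the test began. Since `Pass` reads the state before the test, it performs only instructions that were pending while the request was live.

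A read takes effect when it is performed by the process that advances the state. The expected value of a CAS instruction is either the word's initial value or one read from it earlier. After the instruction is first performed, the word never holds that value again, so repetitions have no effect. In both cases the instruction takes effect while its state is current.

**(b)** An attempt is removed from a lock only after it has been aborted. A try reads the lock before checking that its own attempt is active, so a removed attempt is never reinstalled there. If α is still active at its final CAS, each locking loop ended by finding α in the lock. Hence α holds all its locks when it becomes `WON`, and it is never removed.

**(c)** The vertices of a child are its creator's vertices or seats below them, so a dead request has only dead children. Heavy requests and requests in R₀ have at most one child.

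A light request starts a round only after the previous round is dead. If a round dies while its creator is live, one of its seats has been won. If another round won that seat, this round can never win. If this round won it, the creator occupies all the round's seats and follows its own hall request until both die. Both claims follow.

**(d)** The CAS that replaces a seat becomes pending only after the seat is won and its occupant is dead. By (a), the request issuing it is live at some moment when it is pending. The seat's parent is a vertex of that request and is open at that moment.

**(e)** Consider the children of a Split arena of type R. At a seat, equal gate names mean equal positions, and hence equal names in the parent arena. The weights of the names in one slot sum to less than 2B. Together with (c), this gives (N1) and (N2) for the gate.

In the hall, children of light requests use names below Q/B = B, with weight 1. Two with the same name come from occupants of different seats of one slot. By (d), the earlier is dead before the later is born. Distinct heavy names have positions at least B apart, so they give distinct hall names in [B, 2B). These have total weight at most Q/B = B, and they inherit (N2). Both rules thus hold with capacity 2B.

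For type C the same argument applies, with gate color p mod 2 and hall color ⌊p/2⌋.

Next, consider the board word used by a live request e. By (N2) and (a), any other CAS on it comes from a request that died before e was born, and expects a value read before then. Such a CAS can replace only the value present at the birth of e. So e is posted within two iterations and remains posted while live. It is never posted twice. The same argument applies to `last`, because (c) implies that a root has at most one live descendant running Lock.

It remains to prove (N2) for the child of R₀. Suppose that e and g in R₀ share a vertex, are live at time t, and have both chosen their phase-j colors by then. We show by induction on j that these colors differ. For j = 0, part (c) shows that e and g have different live roots, whose identifiers differ. For the step from j to j+1, suppose that e stored its phase-j color after g did. Then e found g on the board and saw its different phase-j color. So e chose its next color outside the set of g, while g chose inside that set.

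**(f)** The cleanup in Listing 4 occurs only after all descendants of the root are dead. The aborter is therefore a request g running Lock. By (a), g read the attempt while live, and e was live then as well.

We have g ≠ e, since e never aborts its current attempt and its earlier attempts are already aborted. By (c), their roots differ, so g found the attempt in a lock. Thus g and e share a vertex, and by (N2) their colors differ. If g had color 1, it would have waited for e to die before aborting. ∎

### A.3 Linearizability

A version is *current* from the moment its predecessor is won, or from the start if it is initial, until it is won itself. The value of a location is the value of its current version.

**Lemma 11.** *Both implementations are linearizable.*

*Proof.* We first show that `Current` returns a version that is current at some moment of its execution. If it returns v, then v was current when `head[a]` was read. Suppose that it returns the successor u. No request contains u until `head[a]` has moved past v. That happens after our read of `head[a]` and after v is won. So u is current at the later of these two moments.

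Linearize a read at such a moment, and likewise an MCAS that returns because of a mismatch.

If an attempt wins the versions of an MCAS call, linearize the call at that status CAS. By Lemma 4(b), all those versions are current just before it, so they hold the expected values. All are replaced at once by the prepared versions. The call has not yet returned, because its roots were live, and it returns true if it returns at all.

Any other call that returns does so because one of its versions v was won by another call, and it returns false. Version v was current at some moment of this call, so the win falls within the call. Linearize the call just after that win. The winning call changed the location's value, which therefore differs from the expected value. ∎

### A.4 Locality

**Lemma 12.** *Both implementations are (2H+2)-local.*

*Proof.* We assign each word a *home*. A location is the home of its head, its versions, the seats below them, and all their fields and position trees. A call is the home of its requests, states, attempts and remaining records.

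Say that a call P *reaches* itself, and every call whose `over` flag it finds unset in a `Dead` test. Each reached call overlaps P. Consecutive requests examined in a pass belong to the same call or to calls that share a target. A pass examines at most H+1 requests. Every reached call is therefore joined to P by a path of at most H edges, consisting of reached calls.

P accesses the vertices of a request, or performs its instructions, only after reaching its call. The records that it finds through locks, boards, occupants and aborters belong to calls that share a target with that call. So the home of every word accessed by P is one of the following:

- a target of a call that P reaches;
- a call that P reaches, or a neighbor of one in the conflict graph.

Next, suppose that P writes or CASes a word whose home is a call Y. We claim that Y overlaps P. This is clear if P reaches Y. The only other case is the abort of an attempt α found in a lock. In that case P itself read `ACTIVE` from α before issuing the CAS.

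Every attempt that enters a lock was in its root's `last` word before the root died. It leaves that word only after an `Abort` on it, and Y applies `Abort` to the content of that word before returning. Hence α is not active after Y returns, which proves the claim.

Now let P and P′ contend on a word. If its home is a location, they reach calls that share this target, which gives a path of at most 2H+1 edges. If its home is a call Y, then Y overlaps whichever of them applies the write or CAS. This gives a path through Y of at most 2H+2 edges. In both cases, every call on the path overlaps P or P′. ∎
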